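# A strict minimax inequality along loops and five critical points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f(x,\lambda)$ be continuous, concave in a parameter $\lambda$ ranging in an open convex subset of $\mathbf R^2$, and such that each $f(\cdot,\lambda)$ is a coercive, sequentially weakly lower semicontinuous $C^1$ functional on a reflexive Banach space, satisfying the Palais–Smale condition. We introduce a version of the strict minimax inequality based on loops, and prove that it forces $f(\cdot,\lambda)$ to have at least five critical points for some $\lambda$. No symmetry, order structure or non-degeneracy is assumed. We also prove the following:

If $J:\mathbf R^n\to\mathbf R$ is $C^1$, $J(x)/\|x\|\to+\infty$ at infinity, and the restriction of $J$ to some two-dimensional plane has a strict local maximum, then the equation $J'(x)=y$ has at least five solutions for some $y$.

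Five is optimal in both results. In the second one it remains optimal, for every $n\ge2$, even if $J$ is smooth and its Hessian is negative definite at some point.

## 1. Introduction

Given $f:X\times\Lambda\to\mathbf R$, the inequality
$$\sup_{\Lambda}\inf_X f<\inf_X\sup_{\Lambda}f \tag{1}$$
has been a source of multiplicity results since the papers of J. Saint Raymond [18] and B. Ricceri [14]. We refer to [17] for a survey. The best known of these results, from [14], can be stated as follows.

**THEOREM A.** *Suppose that $X$ is a separable reflexive Banach space, $\Lambda$ is an interval, and $f$ is continuous and concave in $\Lambda$. Suppose that each $f(\cdot,\lambda)$ is $C^1$, coercive, sequentially weakly lower semicontinuous and satisfies the Palais–Smale condition. If (1) holds, then $f(\cdot,\lambda)$ has three critical points, with uniformly bounded norms, for all $\lambda$ in some open interval.*

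In [16], Ricceri gave a general criterion for (1) and deduced from it, among other things, the next statement.

**THEOREM B.** *Let $J\in C^1(\mathbf R^n)$ have a global minimum. Let $\eta=\liminf_{\|x\|\to\infty}J(x)/\|x\|^2$, and let $\theta$ be the infimum of $(J(x)-J(u))/\|x-u\|^2$ over all global minima $u$ and all $x\ne u$. If $2\theta<\mu<2\eta$, then $J'(x)-\mu x=y$ has three solutions for some $y$.*

It is natural to ask how far beyond three a free parameter can lead. With one parameter, (1) comes from two low points of $X$ at which $f$ increases in opposite directions of $\Lambda$. With $k$ parameters, such a pair should be replaced by a $(k-1)$-sphere. For even functionals, an odd $(k-1)$-sphere lying below the value at the origin yields $2k+1$ critical points [6], and one may hope that the parameters can substitute for the symmetry. We show that they can when $k=2$, and that they cannot when $k\ge3$.

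Let $\Lambda\subseteq\mathbf R^2$. We say that a loop $\gamma:S^1\to X$ *surrounds* $\lambda\in\Lambda$ if there is a loop $\zeta:S^1\to\Lambda$, with non-zero winding number about $\lambda$, such that
$$f(\gamma(\tau),\zeta(\tau))>f(\gamma(\tau),\lambda)\quad\text{for all }\tau\in S^1 .$$
The inequality we study is
$$\inf\Big\{\max_{\tau}f(\gamma(\tau),\lambda):\ \lambda\in\Lambda,\ \gamma\text{ surrounds }\lambda\Big\}<\inf_X\sup_\Lambda f. \tag{2}$$
Our main result is the following.

**THEOREM 1.1.** *Let $X$ be a reflexive real Banach space, $\Lambda\subseteq\mathbf R^2$ an open convex set, and $f:X\times\Lambda\to\mathbf R$ a continuous function, concave in $\Lambda$. Suppose that each $f(\cdot,\lambda)$ is $C^1$, coercive, sequentially weakly lower semicontinuous and satisfies the Palais–Smale condition. Suppose that (2) holds.*

*Then at least one of the following is true:*

*(a) for some $\lambda\in\Lambda$, the function $f(\cdot,\lambda)$ has infinitely many local minima;*

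*(b) there are a non-empty open set $A\subseteq\Lambda$ and $\rho>0$ such that, for each $\lambda\in A$, the function $f(\cdot,\lambda)$ has five critical points of norm less than $\rho$. Two of them are local minima, and the other three lie at three distinct higher levels.*

Here are two ways of obtaining (2). The first is modelled on Theorem 3.1 of [16].

**THEOREM 1.2.** *Let $X$ be a reflexive real Banach space, $J:X\to\mathbf R$ a sequentially weakly lower semicontinuous $C^1$ functional, bounded below, and $\Phi:X\to\mathbf R^2$ a sequentially weakly continuous $C^1$ map. Define $f$ on $X\times\mathbf R^2$ in one of the following ways.*

*(i) $f(x,\lambda)=J(x)-\mu|\Phi(x)-\lambda|^2$, where*
$$\mu>\theta(J,\Phi):=\inf\ \max_\tau\frac{J(\gamma(\tau))-\inf_XJ}{|\Phi(\gamma(\tau))-z|^2},$$
*the infimum being taken over all $z\in\mathbf R^2$ and all loops $\gamma$ such that $\Phi\circ\gamma$ has non-zero winding number about $z$.*

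*(ii) $f(x,\lambda)=J(x)-\langle\lambda,\Phi(x)-z\rangle$, where, for some loop $\gamma$, the loop $\Phi\circ\gamma$ has non-zero winding number about $z$ and $\max J\circ\gamma<\inf_{\Phi^{-1}(z)}J$.*

*If each $f(\cdot,\lambda)$ is coercive and satisfies the Palais–Smale condition, then the conclusion of Theorem 1.1 holds.*

Note that $\theta(J,\Phi)$ is finite as soon as $\Phi'(x)$ is onto at one point $x$.

In the next two statements, $\Omega\subset\mathbf R^N$ is a bounded domain. A continuous function is called *subcritical* if it is $O(|\xi|^q)$ at infinity for some $q>0$ with $(N-2)q<N+2$.

**THEOREM 1.3.** *Let $g_1,g_2:\mathbf R\to\mathbf R$ be subcritical and linearly independent, with primitives $G_1,G_2$ which are $o(|\xi|)$ at infinity. Then, for every sufficiently large $\mu$, there is $(\lambda_1,\lambda_2)\in\mathbf R^2$ such that the equation*
$$-\Delta u=\mu\sum_{i=1}^2\Big(\int_\Omega G_i(u)\,dx-\lambda_i\Big)g_i(u)$$
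*has at least five weak solutions in $H^1_0(\Omega)$.*

**THEOREM 1.4.** *Let $\nu_1<\nu_2$ be the first two Dirichlet eigenvalues of $-\Delta$ in $\Omega$, and $\varphi_1$ a first eigenfunction. Let $F\in C^1(\mathbf R^2)$ have subcritical gradient and satisfy $2F(\xi)\le\nu_2|\xi|^2$ for all $\xi$, as well as*
$$\limsup_{|\xi|\to\infty}\frac{2F(\xi)}{|\xi|^2}<\nu_1<\liminf_{\xi\to0}\frac{2F(\xi)}{|\xi|^2}.$$
*Then, for some $\lambda\in\mathbf R^2$, the system $-\Delta u=\nabla F(u)+\varphi_1\lambda$ has at least five weak solutions in $H^1_0(\Omega,\mathbf R^2)$.*

When all linear perturbations are allowed, as in Theorem B, a local condition is enough. The proof uses a different argument.

**THEOREM 1.5.** *Let $J\in C^1(\mathbf R^n)$, $n\ge2$, let $\eta=\liminf_{\|x\|\to\infty}J(x)/\|x\|^2$, and put*
$$\theta_2=\inf_{u,V}\ \limsup_{v\to0,\ v\in V}\frac{J(u+v)-J(u)-\langle J'(u),v\rangle}{\|v\|^2},$$
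*where $u\in\mathbf R^n$ and $V$ runs over the two-dimensional linear subspaces. If $2\theta_2<\mu<2\eta$, then $J'(x)-\mu x=y$ has at least five solutions for some $y\in\mathbf R^n$.*

For $J\in C^2$, the number $2\theta_2$ is the infimum of the second smallest eigenvalue of the Hessian. Crossing further eigenvalues forces no further solutions:

**THEOREM 1.6.** *For every $n\geq 2$ there is $J\in C^\infty(\mathbf R^n)$, equal to $\|x\|^2/2$ outside a compact set, whose Hessian is negative definite at some point, and such that $J'(x)=y$ has at most five solutions for every $y\in\mathbf R^n$.*

Let us place these results. For a fixed value of the parameter, a geometry like that of Theorem 1.4 gives three critical points (Brezis and Nirenberg [3]), and in general no more (Remark 3.2). The classical results giving five solutions without symmetry, such as [4] and [10], use an order structure or the maximum principle.

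The closest analogues known to us concern concurrent normals. Some point lies on four normals to a plane convex body, and on six normals to a convex body in $\mathbf R^3$ (Heil). See Pardon [13] for these facts and for dimension four. Panina and Siersma [12] find, under suitable conditions, $\beta+4$ concurrent normals to a smooth compact submanifold with total Betti number $\beta$. Our count is the same, with $\beta=1$, but here the functions are only $C^1$ and, in Theorem 1.1, two parameters suffice whatever the dimension of $X$.

## 2. Notations

Loops and paths are continuous. A function $I$ on a Euclidean space is *superlinear* if $I(x)/\|x\|\to+\infty$ at infinity, and we write $I_y=I-\langle y,\cdot\rangle$. We denote by $\check H^j$ Čech cohomology with coefficients in $\mathbf Z_2$. For its continuity, the Mayer–Vietoris sequence, Alexander duality and the Vietoris–Begle theorem, see [19].

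We use the deformation lemma and the mountain pass and linking theorems as in [20]. We also use this consequence of Ekeland's principle: if $F$ is $C^1$, bounded below and satisfies the Palais–Smale condition, then every minimizing sequence for $F$ in a component $C$ of $\{F<t\}$ has a subsequence converging to a minimum point of $F|_C$.

The following facts are needed only for Theorem 1.5.

**(F1)** ([2], Theorem 3.4.) Let $B\subset\mathbf R^n$ be a closed ball and $G:B\to\mathbf R^n$ a continuous map whose fibres have uniformly bounded finite cardinality. Then there is a dense open subset $V$ of $G(B)$ such that $G^{-1}(V)$ is dense in $B$ and $G:G^{-1}(V)\to V$ is a covering map.

**(F2)** ([1].) If a coercive $C^1$ function on $\mathbf R^n$ has finitely many critical points, the local degrees of its gradient at these points add up to $1$. The degree at a local minimum is $1$.

**(F3)** ([7].) Suppose that $F_s$, $s\in[0,1]$, varies continuously in $C^1(B)$ and has exactly one critical point in the closed ball $B$, lying in its interior. Then the critical groups of this point do not depend on $s$. In particular, if it is a local minimum for one $s$, it is so for all $s$.

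**(F4)** (Newman [11].) A continuous involution of $\mathbf R^n$ which fixes every point of a non-empty open set is the identity.

## 3. Results and proofs

*Proof of Theorem 1.1.* We consider the lowest level $b(\lambda)$ at which a suitable loop appears in the sublevel sets of $f(\cdot,\lambda)$. The point is to show that, near a minimum of $b$, two components of these sets must merge strictly below the level $b(\lambda)$.

*Step 1: the function $b$.* By (2), there are $c\in\mathbf R$ and a loop $\gamma_0$ surrounding a point $\lambda_0$ such that
$$\max_\tau f(\gamma_0(\tau),\lambda_0)<c<\inf_X\sup_\Lambda f.$$
The sets $\{f(\cdot,\lambda)\le c\}$ are weakly compact, by the Eberlein–Šmulian theorem, and have empty intersection. Hence there are $a_1,\dots,a_l\in\Lambda$ with $\max_if(x,a_i)>c$ for all $x$. Put
$$\sigma(x)=\frac{\sum_i(f(x,a_i)-c)^+a_i}{\sum_i(f(x,a_i)-c)^+}.$$
The map $\sigma$ is continuous and, by concavity,
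$$f(x,\sigma(x))>c\quad\text{for all }x\in X. \tag{3}$$

Fix a compact convex polygon $D\subset\Lambda$ containing $\lambda_0,a_1,\dots,a_l$ in its interior. Fix also $\delta>0$ and a compact convex polygon $D'\subset\Lambda$ containing the closed $\delta$-neighbourhood of $D$. A concave function on a polygon attains its minimum at a vertex. So $f$ is coercive in $x$ uniformly for $\lambda\in D'$, and $m:=\inf_{X\times D'}f$ is finite.

For distinct $\lambda,\lambda'\in D$, apply concavity to the collinear points $\lambda-\delta\frac{\lambda'-\lambda}{|\lambda'-\lambda|}$, $\lambda$, $\lambda'$. With $L=(c-m)/\delta$, this gives
$$f(x,\lambda')\le f(x,\lambda)+L|\lambda'-\lambda|\quad\text{whenever }f(x,\lambda)\le c. \tag{4}$$

Let $E=\{(x,\lambda)\in X\times D:f(x,\lambda)<c\}$. By (3), the map $(x,\lambda)\mapsto\sigma(x)-\lambda$ does not vanish on $E$. We call its winding number along a loop in $E$ the *index* of that loop. The index is invariant under homotopies in $E$. A loop in $\{f(\cdot,\lambda)<c\}$ is regarded as a loop in $E$ with constant second component.

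For $\lambda\in D$, let $b(\lambda)$ be the infimum of $\max_\tau f(\gamma(\tau),\lambda)$ over the loops $\gamma$ of non-zero index in $\{f(\cdot,\lambda)<c\}$. Put $b(\lambda)=c$ if there are none.

Moving $\lambda$ along a segment and using (4), we see that $b$ is $L$-Lipschitzian. On $\partial D$ we have $b=c$, since $\sigma$ takes its values in the interior of $D$. Moreover,
$$b(\lambda_0)<c. \tag{5}$$
Indeed, let $\zeta$ be the loop associated with $\gamma_0$. Both $\zeta(\tau)$ and $\sigma(\gamma_0(\tau))$ lie in the convex set $\{\lambda:f(\gamma_0(\tau),\lambda)>f(\gamma_0(\tau),\lambda_0)\}$, which omits $\lambda_0$. So $\zeta$ and $\sigma\circ\gamma_0$ have the same winding number about $\lambda_0$.

*Step 2: good parameters.* For $u,v\in X$, let $s_{u,v}(\lambda)$ be the infimum, over all paths from $u$ to $v$, of the maximum of $f(\cdot,\lambda)$ on the path. Call $\lambda\in D$ *good* if, for some $u,v$,
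$$\max\{f(u,\lambda),f(v,\lambda)\}<s_{u,v}(\lambda)<b(\lambda)<c.$$
By (4), $\min\{s_{u,v},c\}$ is continuous on $D$. Thus the good parameters form an open subset of the plane. We claim that (b) holds if this set is non-empty.

Let $\lambda$ be good. The points $u,v$ lie in different components of $\{f(\cdot,\lambda)<s_{u,v}(\lambda)\}$, and each of these components contains a local minimum. The number $s_{u,v}(\lambda)$ is a critical value by the mountain pass theorem. The number $b(\lambda)$ is a critical value by the deformation lemma, since a deformation which does not increase $f(\cdot,\lambda)$ preserves indices.

Finally, fix a loop $\gamma$ of non-zero index in $\{f(\cdot,\lambda)<c\}$. Every extension of $\gamma$ to the disc passes through a point $x$ with $\sigma(x)=\lambda$, where $f(x,\lambda)>c$ by (3). Hence the minimax value over these extensions is a critical value, not less than $c$.

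We have found five critical points, arranged as in (b). For nearby parameters we may keep the same $\gamma$, and one fixed extension of it bounds all five levels from above. Uniform coercivity then provides $\rho$. This proves the claim.

From now on we assume that (a) fails and that no parameter is good, and we seek a contradiction.

*Step 3: a strict minimum and a low point.* The concave function $p\mapsto\min_{\lambda\in D}(b(\lambda)-\langle p,\lambda\rangle)$ is differentiable almost everywhere, and the minimizer is unique wherever it is differentiable. By (5), we can choose such a $p$ so small that its minimizer $\lambda^*$ satisfies $b^*:=b(\lambda^*)<c$. In particular $\lambda^*$ is interior to $D$. Put
$$\ell(\lambda)=\langle p,\lambda-\lambda^*\rangle,\qquad \tilde f=f-\ell,\qquad\tilde b=b-\ell,\qquad F=f(\cdot,\lambda^*).$$
Then $\tilde b>b^*$ on $D\setminus\{\lambda^*\}$.

Take $t_k\downarrow b^*$ with $b^*<t_k<c$. Some component $C_k$ of $\{F<t_k\}$ contains a loop of non-zero index, and $F|_{C_k}$ attains its minimum. As $F$ has finitely many local minima, we may pass to a subsequence and assume that one point $x^*$ minimizes $F$ on every $C_k$. In particular the sets $C_k$ decrease. We claim that
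$$F(x^*)<b^*. \tag{6}$$

Otherwise $F(x^*)=b^*$. Choose a closed ball $B$ centred at $x^*$, containing no other local minimum of $F$, on which $|\sigma-\sigma(x^*)|<|\sigma(x^*)-\lambda^*|$. The image under $\sigma$ of a loop in $B$ does not wind about $\lambda^*$, so $C_k\not\subseteq B$. Being connected, $C_k$ contains a point $x_k\in\partial B$. The sequence $(x_k)$ is minimizing for $F$ in $C_1$. So a subsequence converges to a local minimum on $\partial B$, which is impossible. This proves (6).

Now choose a closed disc $Q\subset D$, with centre $\lambda^*$ and radius $r>0$, on which
$$b<c,\qquad b^*+\ell<c,\qquad\tilde f(x^*,\cdot)<b^*.$$
Then choose $t,t'$ such that
$$b^*<t<t'<\min_{\partial Q}\tilde b,\qquad t'+\max_Q\ell<c. \tag{7}$$
The last inequality ensures that $(x,\lambda)\in E$ whenever $\lambda\in Q$ and $\tilde f(x,\lambda)<t'$. Put $\lambda(\alpha)=\lambda^*+r(\cos\alpha,\sin\alpha)$ and
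$$T=\{(x,\alpha)\in X\times\mathbf R:\tilde f(x,\lambda(\alpha))<t\}.$$
The index of a loop in $T$ means that of its image in $E$. It is essential that $\alpha$ ranges in $\mathbf R$, and not in the circle.

*Step 4: $T$ contains a loop of non-zero index whose second component is piecewise linear.* Take $k$ with $t_k<t$. As $C_k$ is path connected, there is a loop $\gamma:[0,1]\to\{F<t\}$ of non-zero index with $\gamma(0)=\gamma(1)=x^*$.

For $x\in\{F<t\}$, let $H(x)$ be the set of those $\lambda\in\partial Q$ such that $\tilde f(x,\cdot)<t$ on the radius $[\lambda^*,\lambda]$. Its complement in $\partial Q$ is the radial projection of $\{\lambda\in Q:\tilde f(x,\lambda)\ge t\}$. This last set is compact and convex and omits $\lambda^*$, so its projection is empty or a closed arc shorter than a semicircle. Therefore $H(x)$ is non-empty and connected. Also, $H(x^*)=\partial Q$.

By continuity and compactness, there are $0=\tau_0<\dots<\tau_q=1$ and $\omega_1,\dots,\omega_q\in\partial Q$ such that $\omega_i\in H(\gamma(\tau))$ for all $\tau\in[\tau_{i-1},\tau_i]$. We build a path in $X\times\partial Q$ by alternating two moves:

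- follow $\gamma$ on $[\tau_{i-1},\tau_i]$, with the parameter fixed at $\omega_i$;
- if $i<q$, stay at $\gamma(\tau_i)$ and move the parameter, at constant speed, from $\omega_i$ to $\omega_{i+1}$ inside $H(\gamma(\tau_i))$.

Lift this path to $T$. Both its endpoints lie on the line $\{x^*\}\times\mathbf R$, which is contained in $T$, so we can close it up along that line.

At each point $(x,\alpha)$ of the resulting loop we have $\lambda(\alpha)\in H(x)$. Shrinking the radii is therefore a homotopy in $E$ to a reparametrization of $(\gamma,\lambda^*)$. So the index is not zero.

*Step 5: every loop in $T$ with piecewise linear second component has index zero.* Fix $h>0$ with $(L+|p|)rh<t'-t$. Let $\alpha_-$ and $\alpha_+$ be the least and the greatest value of $\alpha$ on the loop.

Suppose that $\alpha_-<\alpha_+$, and put $a=\max\{\alpha_-,\alpha_+-h\}$. The part of the loop where $\alpha>a$ consists of finitely many arcs. Consider one of them, with endpoints $(u,a)$ and $(v,a)$. Lower its second component linearly to $a$, without changing the first. By (4), we have $\tilde f<t'$ throughout this homotopy. We obtain a path from $u$ to $v$ in $\{\tilde f(\cdot,\lambda(a))<t'\}$.

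There is also a path from $u$ to $v$ in $\{\tilde f(\cdot,\lambda(a))<t\}$. Otherwise, writing $\lambda=\lambda(a)$, we would have
$$\max\{\tilde f(u,\lambda),\tilde f(v,\lambda)\}<t\le s_{u,v}(\lambda)-\ell(\lambda)<t'<\tilde b(\lambda),$$
and $\lambda$ would be good.

The two paths together form a loop of index zero, because $t'<\tilde b(\lambda(a))$. Hence replacing the original arc by the second path does not change the index. Doing this for each arc, we get a loop in $T$ with the same index, whose second component is $\min\{\alpha,a\}$.

After finitely many repetitions, the second component is constant. By (7) and the definition of $b$, such a loop has index zero. This contradicts Step 4 and completes the proof. △

**REMARK 3.1.** For $f$ concave in $\Lambda$, (2) implies (1). Indeed, let $\gamma$ surround $\lambda$ and let $\lambda'\ne\lambda$. For some $\tau$, the point $\lambda$ lies strictly between $\lambda'$ and $\zeta(\tau)$. Concavity then gives $f(\gamma(\tau),\lambda')<f(\gamma(\tau),\lambda)$.

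**REMARK 3.2.** Alternative (a) cannot be omitted. The following is a variant of the circle example in the introduction of [16]. Take $X=\Lambda=\mathbf R^2$ and $f(x,\lambda)=(|x|^2-1)^2-\langle\lambda,x\rangle$. The unit circle surrounds $0$, and $f(\cdot,0)$ vanishes on it, while $\inf_X\sup_\Lambda f=1$. So (2) holds. Yet $f(\cdot,\lambda)$ has at most three critical points for each $\lambda\ne0$.

*Proof of Theorem 1.2.* Only (2) needs checking.

In case (i), $\inf_X\sup_\Lambda f=\inf_XJ$. Since $\mu>\theta(J,\Phi)\ge 0$, there are admissible $\gamma$ and $z$ with $\max_\tau f(\gamma(\tau),z)<\inf_XJ$. The loop $\zeta=\Phi\circ\gamma$ shows that $\gamma$ surrounds $z$.

In case (ii), $\inf_X\sup_\Lambda f=\inf_{\Phi^{-1}(z)}J$ and $f(\cdot,0)=J$. The loop $\zeta=z-\Phi\circ\gamma$ shows that $\gamma$ surrounds $0$. △

*Proof of Theorem 1.3.* On $X=H^1_0(\Omega)$, take $J(u)=\|u\|^2=\int_\Omega|\nabla u|^2$ and $\Phi_i(u)=\int_\Omega G_i(u)$. The map $\Phi$ is $C^1$ and sequentially weakly continuous, has compact derivative, and is $o(\|u\|)$ at infinity. So $J-\mu|\Phi-\lambda|^2$ is coercive and satisfies the Palais–Smale condition for all $\mu$ and $\lambda$. Its critical points are the weak solutions of the equation.

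Choose $\xi_1,\xi_2$ with $\det(g_i(\xi_j))\ne0$, and $u_0\in C_c^\infty(\Omega)$ equal to $\xi_1$ on one ball and to $\xi_2$ on another. Then $\Phi'(u_0)$ is onto, hence invertible on some two-dimensional subspace $V$. The image under $\Phi$ of a small circle about $u_0$ in $u_0+V$ winds about $\Phi(u_0)$. Thus $\theta(J,\Phi)<+\infty$, and Theorem 1.2 (i) applies to every $\mu>\theta(J,\Phi)$. △

*Proof of Theorem 1.4.* Take $J(u)=\int_\Omega(\frac12|\nabla u|^2-F(u))$, $\Phi(u)=\int_\Omega\varphi_1u$ and $z=0$. By the condition at infinity, $J$ grows at least quadratically. Together with subcriticality, this gives all the required regularity, coercivity and compactness properties.

Since $2F(\xi)\le\nu_2|\xi|^2$, we have $J\ge0$ on $\Phi^{-1}(0)$. Since $\varphi_1$ is bounded, the condition at zero gives $J<0$ on the loop $\tau\mapsto\varepsilon\varphi_1\cdot(\cos\tau,\sin\tau)$ for small $\varepsilon>0$. Now apply Theorem 1.2 (ii). △

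Theorem 1.5 will follow from a description of the gradients which take no value five times.

**THEOREM 3.1.** *Let $I\in C^1(\mathbf R^n)$ be superlinear, and suppose that $I'(x)=y$ has at most four solutions for each $y$. Then*
$$\check H^j(\{I_y\le c\}\cap P)=0$$
*for all $j\ge1$, $y\in\mathbf R^n$, $c\in\mathbf R$ and all affine subspaces $P$.*

The use of periodic transformations in the study of finite-to-one maps is classical (see Černavskii [5]). Step 3 below is a Lefschetz-type argument, in the spirit of the discussion of $k$-convexity in [9].

PROOF. Put $G=I'$, and denote by $\deg x$ the local degree of $G$ at $x$.

*Step 1: fibres with three points.* Let $R$ be the set of points where $G$ is a local homeomorphism, and put $Y=\mathbf R^n\setminus G(\mathbf R^n\setminus R)$. Applying (F1) to an exhausting sequence of balls, we see that $R$ is dense and that the complement of $Y$ is meagre. It follows that $Y$ and $G^{-1}(Y)$ are dense. Points of $R$ have degree $\pm1$. So, by (F2), each $y\in Y$ has one or three preimages.

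Let $W$ be the set of those $y$ having at least three preimages of odd degree. Given $y\in W$, enclose three such preimages in disjoint closed balls $B_1,B_2,B_3$, centred at them and containing no other preimage of $y$. For $y'$ in a small open ball $O$ about $y$, the interior of each $B_i$ contains a preimage of $y'$ of odd degree. Hence $O\subseteq W$.

The points of $O\cap Y$ have no preimages outside $B_1\cup B_2\cup B_3$. Since $G^{-1}(Y)$ is dense, the same is true of all points of $O$. In particular $y$ has exactly three preimages, and this applies to every point of $W$. So, over $O$, the map $G$ has exactly three inverse branches, and they are continuous by compactness of the $B_i$.

Thus $W$ is open and $G$ is a three-sheeted covering over it. By (F3), the number of local minima of $I_y$ is locally constant on $W$. Let $W_1$ be the part of $W$ where this number is one. It is open, and closed in $W$.

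*Step 2: $W_1$ is empty.* Define an involution $\iota$ of $\mathbf R^n$ as follows. For each $y\in W_1$, it exchanges the two critical points of $I_y$ other than the minimum. It fixes all remaining points.

It is continuous on the open set $G^{-1}(W_1)$. Suppose that it is discontinuous at a point $x$, so that $y=G(x)\notin W_1$. Then there are points $x_k\to x$, moved by $\iota$, such that $\iota(x_k)$ either tends to infinity or converges to some $x'\ne x$.

Let $m_k$ be the third point of the fibre of $x_k$. It is the global minimum of $I_{G(x_k)}$. By superlinearity, we may assume that $m_k$ converges to a global minimum $m$ of $I_y$.

The degree of any $z\in G^{-1}(y)$ is congruent, modulo $2$, to the number of the three sequences $(x_k)$, $(\iota(x_k))$, $(m_k)$ which converge to $z$. These degrees add up to $1$, so $\iota(x_k)$ cannot tend to infinity. Since $\deg m=1$, the point $m$ is the limit of one or of all three sequences, and the latter is excluded by $x'\ne x$.

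Therefore $x,x',m$ are distinct and have odd degree. So $y\in W\cap\overline{W_1}=W_1$, a contradiction. Hence $\iota$ is continuous.

If $W_1$ were non-empty, the sheet of minima over $W_1$ would be a non-empty open set fixed pointwise by $\iota$, and $\iota$ would not be the identity. This is excluded by (F4).

*Step 3: the sublevel sets.* Let $y\in Y$. By Step 2, either $I_y$ has only one critical point, or it has two strict local minima and one further critical point. In the second case, the further point lies above both minima, by the mountain pass theorem.

Consequently, a sublevel set of $I_y$ at a regular value either contains no critical points other than local minima, or is a deformation retract of $\mathbf R^n$. By Morse theory, it has no cohomology in positive degrees.

Now let $y,c$ be arbitrary and $K=\{I_y\le c\}$. By superlinearity, every neighbourhood of $K$ contains a set $\{I_{y'}\le c'\}\supseteq K$, with $y'\in Y$ and $c'$ a regular value of $I_{y'}$. The continuity of Čech cohomology gives the conclusion for $P=\mathbf R^n$.

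It remains to show that, for continuous superlinear functions, the vanishing of $\check H^j(\{I_y\le c\})$ for all $j\geq1$, $y$ and $c$ is inherited by restrictions to hyperplanes. We can then conclude by induction. So let $P=\{\pi=0\}$, with $\pi$ affine, and fix $y,c$. For a compact interval $S$, consider the compact set
$$Z_S=\{(x,s):s\in S,\ I_y(x)+s\pi(x)\le c\}.$$
We claim that $\check H^j(Z_S)=0$ for $j\ge2$.

Split $S$ into two halves $S',S''$ meeting at $s$. Since $\check H^{j-1}(Z_{\{s\}})=0$, the Mayer–Vietoris sequence shows that a non-zero class on $Z_S$ remains non-zero on $Z_{S'}$ or on $Z_{S''}$. By repeated bisection and continuity, it would remain non-zero on some $Z_{\{s_0\}}$, which is impossible. The claim follows.

For $M>0$, put $K_\pm=\{I_y\pm M\pi\le c\}$. The projection of $Z_{[-M,M]}$ onto $K_+\cup K_-$ has intervals as fibres. By the Vietoris–Begle theorem, $\check H^j(K_+\cup K_-)=0$ for $j\ge2$. The Mayer–Vietoris sequence then gives $\check H^j(K_+\cap K_-)=0$ for $j\ge1$.

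As $M\to\infty$, the sets $K_+\cap K_-=\{I_y+M|\pi|\le c\}$ decrease to $\{I_y\le c\}\cap P$. One more use of continuity completes the proof. △

**REMARK 3.3.** Let $I\in C^1(\mathbf R^n)$ be superlinear, and suppose that the restriction of some $I_y$ to a two-dimensional plane $P$ has a strict local maximum at $u$. Let $c$ be the maximum of $I_y$ on a small circle about $u$ in $P$. The compact set $\{I_y\le c\}\cap P$ separates $u$ from infinity in $P$, so its $\check H^1$ is non-zero. By Theorem 3.1, $I'$ takes some value at least five times.

*Proof of Theorem 1.5.* Put $I=J-\frac\mu2\|\cdot\|^2$. Since $\mu<2\eta$, the function $I$ is superlinear. Since $\mu>2\theta_2$, there are $u$ and $V$ such that the restriction of $I_{I'(u)}$ to $u+V$ has a strict local maximum at $u$. Apply Remark 3.3. △

We come to the example. It raises the Morse index one unit at a time, by zigzags reminiscent of the wrinkles of Eliashberg and Mishachev [8]. Their images under the gradient are arranged so that at most two of them overlap.

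*Proof of Theorem 1.6.* Let $e_1,\dots,e_n$ be the standard basis. Put $y_0=0$ and $y_k=\frac12(e_1+\dots+e_k)$. Let $N_k$ be the open $\frac14$-neighbourhood of the segment $y_{k-1}+[-1,1]e_k$. Comparing $(k+1)$-th coordinates, we see that
$$N_k\cap N_j=\emptyset\quad\text{for }j\ge k+2. \tag{8}$$
For $k=0,\dots,n$, we construct a smooth function $J_k$, equal to $\|x\|^2/2$ outside a compact set, and a point $x_k$, with these properties:

- for each $y$, the equation $J_k'(x)=y$ has at most $1+2\,\mathrm{card}\{1\le i\le k:y\in N_i\}$ solutions;
- $J_k'(x_k)=y_k$, and $J_k''(x_k)$ is negative definite on $\mathrm{span}(e_1,\dots,e_k)$ and positive definite on $\mathrm{span}(e_{k+1},\dots,e_n)$.

By (8), $J_n$ is then the desired function. We start with $J_0=\|x\|^2/2$ and $x_0=0$.

Fix $\psi\in C_c^\infty(\mathbf R)$ with $\psi'(s)=s^3/3-s$ for $|s|\le1$ and $\psi''\ge0$ for $|s|\ge1$. To obtain it, extend $s^2-1$ from $[-1,1]$ to an even, smooth, compactly supported function with zero integral, non-negative outside $[-1,1]$, and integrate twice from $-\infty$. Note that $|\psi'|\le\frac23$.

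*The modification.* Suppose that $J=J_{k-1}$ has been constructed. Write $x=(t,z)$, where $t$ is the $k$-th coordinate, and accordingly $x_{k-1}=(t_0,z_0)$, $y_{k-1}=(0,q_0)$. At $x_{k-1}$, both $J''$ and $\partial_z^2J$ are invertible, with exactly $k-1$ negative eigenvalues.

Hence $(t,q)=(t,\partial_zJ)$ are coordinates near $x_{k-1}$. In these coordinates, the function $S=J-\langle q,z\rangle$ satisfies
$$\partial_tS=\partial_tJ,\qquad\partial_qS=-z,\qquad\partial_t^2S=\frac{\det J''}{\det\partial_z^2J}>0.$$
Choose $B=\{|t-t_0|<\delta,\ \|q-q_0\|<\delta\}$ so small that all this holds near $\overline B$, and that $\|J'-y_{k-1}\|<\frac14$ on the corresponding neighbourhood $U$ of $x_{k-1}$.

Let $\chi$ be smooth, with values in $[0,1]$, compactly supported in $\{\|q-q_0\|<\delta\}$ and equal to $1$ near $q_0$. For small $\varepsilon>0$, put
$$\hat S(t,q)=S(t,q)+\varepsilon\chi(q)\psi(s),\qquad s=\frac{t-t_0}{\varepsilon}.$$
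Uniformly in $t$, the map $-\partial_q\hat S(t,\cdot)$ is a compactly supported perturbation, of size $O(\varepsilon)$ in $C^1$, of the embedding $-\partial_qS(t,\cdot)$. Therefore $\Theta(t,q)=(t,-\partial_q\hat S(t,q))$ is a diffeomorphism of $B$ onto $U$.

Define $J_k$ on $U$ by
$$J_k\circ\Theta=\hat S-\langle q,\partial_q\hat S\rangle.$$
It agrees with $J$ outside a compact subset of $U$, and we extend it by $J$. Differentiation gives
$$J_k'\circ\Theta=(\partial_t\hat S,\ q)=(\partial_tS+\chi(q)\psi'(s),\ q). \tag{9}$$

*The number of solutions.* By (9), both $J'$ and $J_k'$ map $U$ into $N_k$. So the solutions do not change when $y\notin N_k$. We show that, for any $y=(a,q)$, their number increases by at most two. If $\|q-q_0\|\ge\delta$, there are no solutions in $U$. Otherwise, the solutions in $U$ correspond to the roots of $\partial_t\hat S(\cdot,q)=a$.

We have $\partial_t^2\hat S=\partial_t^2S+\chi(q)\psi''(s)/\varepsilon$. This is positive if $|s|\ge1$ or $\chi(q)=0$. In the remaining case, it vanishes exactly when
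$$\log(1-s^2)-\log\partial_t^2S(t_0+\varepsilon s,q)=\log\frac{\varepsilon}{\chi(q)}.$$
The second derivative in $s$ of the left-hand side is at most $-2+O(\varepsilon^2)$, uniformly in $q$. So, for small $\varepsilon$, the function $\partial_t^2\hat S(\cdot,q)$ has at most two zeros, and there are at most three roots.

Suppose that there are three. Then both zeros lie between the outer roots, so $\partial_t\hat S(\cdot,q)$ increases before the first root and after the last one. Hence $a$ lies strictly between its values at $t_0-\delta$ and $t_0+\delta$. These are also the values of $\partial_tS(\cdot,q)$, so $J'(x)=y$ already had a solution in $U$. In all cases the increase is at most two.

*The point $x_k$.* Take $q=q_0$. For $|s|\le1$ we have $\partial_tS(t_0+\varepsilon s,q_0)=O(\varepsilon)$, while $\psi'(0)=0$ and $\psi'(-\frac34)>\frac12$. So $\partial_t\hat S=\frac12$ for some $s\in\,]-\frac34,0[$. Put $x_k=\Theta(t_0+\varepsilon s,q_0)$. By (9), $J_k'(x_k)=y_k$.

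Since $\chi=1$ near $q_0$, we have $J_k=J+\varepsilon\psi((t-t_0)/\varepsilon)$ near $x_k$. Thus
$$J_k''(x_k)=J''(x_k)+\frac{s^2-1}{\varepsilon}\,e_k\otimes e_k.$$
As $\varepsilon\to0$, the point $x_k$ tends to $x_{k-1}$ and the coefficient of $e_k\otimes e_k$ tends to $-\infty$. So, for small $\varepsilon$, this form is negative definite on $\mathrm{span}(e_1,\dots,e_k)$ and positive definite on $\mathrm{span}(e_{k+1},\dots,e_n)$. The induction is complete. △

**REMARK 3.4.** With $\mu=0$, the function $J_n$ shows that five cannot be increased in Theorem 1.5. Next, consider
$$f(x,\lambda)=J_n(x)-\langle y_n+\lambda,x-x_n\rangle,\qquad x,\lambda\in\mathbf R^n.$$
Here $\inf_X\sup_\Lambda f=J_n(x_n)$, and $f(\cdot,0)$ is smaller than this value on a small sphere about $x_n$. On that sphere, the map $\zeta(x)=x_n-x$ has non-zero degree about $0$ and satisfies $f(x,\zeta(x))>f(x,0)$.

For $n=2$, this shows that five is optimal in Theorem 1.1. For $n\ge3$, it shows that the analogue of (2) with $n$ parameters and $(n-1)$-spheres cannot force more than five critical points. We do not know whether, for $n\ge3$ and a general concave $f$, that analogue always forces five distinct ones.
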